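# Lattice list decoding from one counting bound, with Decode-and-Forward and Compress-and-Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Devroye showed that nested lattice codes can be list decoded above capacity, and that such codes attain the classical rates of the Gaussian relay channel. We give a short, self-contained proof of their list decoding theorem. The setting is theirs: a shared dither, an expected power constraint, and noise that is a sum of a Gaussian vector and independent vectors uniform on Voronoi cells of Rogers good lattices. With $C$ the Gaussian capacity at the same noise variance, we obtain lists of any prescribed size $L\ge 2^{n(R-C+\epsilon)}$, for fixed $\epsilon>0$, with error probability at most $5/n$ at large blocklength $n$. The endpoint $\epsilon=0$ is reached for any fixed error probability if the transmitter may occasionally stay silent. The nested lattices are built from one random vector, and one first-moment bound controls both shaping and decoding. No existence theorem for good lattices is used. The same lemmas give the Decode-and-Forward and Compress-and-Forward rates of the Gaussian channel with one relay.

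**Index terms:** nested lattices, list decoding, Voronoi shaping, Gaussian relay channel.

## I. Introduction

A destination that hears a source at a rate above the capacity of their link cannot identify the message. It can, however, narrow the message down to a list and let a relay settle the rest. Song and Devroye [1] carried this out with nested lattices and a Euclidean lattice decoder. Their key result [1, Theorem 3] bounds the size of the list in mixed Gaussian and lattice noise. They also show that lattice codes attain the Decode-and-Forward (DF) and Compress-and-Forward (CF) rates of Cover and El Gamal [2]. We prove these three results from first principles.

### A. Goal and motivation

The list decoder uses a chain $\Lambda\subseteq\Lambda_s\subseteq\Lambda_c$. The Voronoi cell of $\Lambda$ must be nearly as large as the power constraint allows, and the cell of $\Lambda_s$ must contain the effective noise. In [1], the existence of such a chain is imported from [3], [4], and rests in turn on Rogers' covering theorem and on Poltyrev's error exponent.

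Besides finding good lattices, a proof has to deal with a dependence. Part of the effective noise is uniform on the cell of $\Lambda$, so the noise depends on the very chain over which one wants to average.

We address both points with three observations.

1. Stack randomly shifted copies of a cubic lattice in equally spaced layers. Keeping every $m$-th layer gives a random lattice of the same kind. Chains with arbitrary indices are therefore immediate.
2. The expected number of points of this lattice in a ball is a one-dimensional Riemann sum. It bounds both the part of a ball outside the Voronoi cell and the part of the cell outside a ball.
3. Give the shaping cell $1/n$ of the volume of a ball. A vector uniform on the cell may then be replaced by one uniform on the ball, at the cost of a factor $n$ and an added $2/n$ in any probability. This removes the dependence, and the factor $n$ is harmless because it multiplies an exponentially small term.

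### B. Related work

**Nested lattice codes.** The dithered encoder and the scaled lattice decoder are due to Erez and Zamir [3]. So is the idea of dominating the density of a dither by a simpler one, of which our third observation is an elementary version.

The closest earlier work is by Ordentlich and Erez [5], who gave the simplest construction we know of good Voronoi-shaped chains. They also showed that only the norm of the noise matters. Their proof lifts subcodes of a random linear code over a prime field of size about $n^{3/2}$. It establishes goodness for quantization and goodness for coding separately, and then studies mixtures of noise and dither. The proof below needs no finite field, no count of integer points in a ball, no variance estimate for a lattice point count, and no asymptotic formula for the volume of a ball.

Two other simplifications change the encoder. Qi, Feng and Huang [6] use a discrete dither and discard signals of large power. Campello, Dadush and Ling [7] use discrete Gaussian shaping of a lattice that is assumed good for Gaussian noise.

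**Geometry of numbers.** Averaging over shifted layers is a classical route to the Minkowski–Hlawka theorem; see Davenport and Rogers [8]. The use of Jensen's inequality in Lemma 2(c) is due to Ordentlich [9]. The factor-two bound on the covering radius in Lemma 3 appears in Guruswami, Micciancio and Regev [10], and the cap estimate in Lemma 1 is standard [11]. Our contribution is to combine these ideas through the nesting of layers and the replacement argument of Lemma 4.

**Relay channels.** In our DF scheme the relay forwards a coset index, an idea due to Nokleby and Aazhang [12]. It replaces the random labelings and the intersection of two lists in [1]. Our CF scheme is that of [1], which builds on the lattice Wyner–Ziv code of [13]; only its analysis differs.

### C. Contributions and outline

- **List decoding.** Section II proves Theorem 5, in which the list size and both nesting indices may be prescribed exactly. Corollary 6 deduces the statement of [1, Theorem 3].
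- **Decode-and-Forward.** Section III proves the single-relay DF rate [1, Theorem 7].
- **Compress-and-Forward.** Section IV proves the single-relay CF rate [1, Theorem 12].

We do not treat the multi-relay and multi-source networks of [1].

## II. Notation, Layered Lattices, and the List Decoder

### A. Lattices and mixed noise

Write $C(x)=\frac12\log_2(1+x)$. Let $B(r)$ be the closed ball of radius $r$ about the origin of $\mathbb R^n$, and let $|A|$ be the volume of a set $A$. All objects are indexed by $n\to\infty$, while powers, variances and rates are fixed.

For a lattice $\Lambda\subset\mathbb R^n$ we use the following notation.

- $x \bmod\Lambda$ is the shortest vector of $x+\Lambda$, with ties broken lexicographically. These vectors form the *Voronoi cell* $\mathcal V(\Lambda)$, of volume $V(\Lambda)$. The cell is symmetric about the origin up to a null set.
- $\sigma^2(\Lambda)=\frac1nE\|X\|^2$, where $X$ is uniform on $\mathcal V(\Lambda)$.
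- $r_{\rm eff}$ is defined by $|B(r_{\rm eff})|=V(\Lambda)$, and $r_{\rm cov}$ is the least $r$ with $\mathcal V(\Lambda)\subseteq B(r)$. A sequence of lattices is *Rogers good* if $r_{\rm cov}/r_{\rm eff}\to1$.
- $\rho(\Lambda)=r_{\rm eff}^2/n$. Multiplying the volume by $m$ multiplies $\rho$ by $m^{2/n}$.

A *dither* is a vector $U$ uniform on $\mathcal V(\Lambda)$, drawn independently of the messages, the noises and all other dithers, and known to all nodes. If $U$ is independent of $T$, then $(T\pm U)\bmod\Lambda$ is uniform on $\mathcal V(\Lambda)$ and independent of $T$. This "crypto lemma" [3] is the invariance of the uniform measure on $\mathbb R^n/\Lambda$. As in [1], power constraints hold in expectation, including over the dithers.

*Mixed noise of variance $N$* is a sum $Z=Z_G+\sum_i Z_i$ of a fixed number of independent terms. Here $Z_G\sim\mathcal N(0,\sigma_G^2I)$, each $Z_i$ is uniform on the cell of a Rogers good lattice of second moment $P_i$, and $N=\sigma_G^2+\sum_iP_i$. We need only one fact about it.

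**Lemma 1** (*Norm of the noise*). Let $Z$ be mixed noise of variance $N$. Let $S_1,\dots,S_k$ be independent of $Z$ and of each other, with $S_j$ uniform on a centered ball of radius at most $\sqrt{nP'_j}$. For every $N'>N+\sum_jP'_j$,
$$\Pr\Big\{\Big\|Z+\sum_jS_j\Big\|^2>nN'\Big\}=e^{-\Omega(n)}.$$

*Proof.* For $Z_G$ alone this is the Chernoff bound for a chi-square variable. We add the other terms one at a time.

Each such term $S$ is uniform on a subset of a ball $B(s)$ that fills a fraction $e^{-o(n)}$ of it, and $\limsup s^2/n$ is at most the corresponding $P_i$ or $P'_j$. This is clear for $S_j$. For $Z_i$ take $s=r_{\rm cov}$. The fraction is then $(r_{\rm eff}/r_{\rm cov})^n=e^{-o(n)}$. Also $r_{\rm eff}^2/(n+2)\le P_i$, because a ball has the least second moment among sets of its volume.

Let $T$ be the sum of the earlier terms, and fix $0<\tau<1$. For a unit vector $\omega$, the cap $\{x\in B(s):\langle x,\omega\rangle>\tau s\}$ lies within distance $s\sqrt{1-\tau^2}$ of $\tau s\omega$. Conditioning on $T$ gives
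$$\Pr\{\langle S,T\rangle>\tau s\|T\|\}\le e^{o(n)}(1-\tau^2)^{n/2}=e^{-\Omega(n)}.$$
Outside this event, $\|T+S\|^2\le(1+\tau)(\|T\|^2+s^2)$. Since $\tau$ is arbitrary, this completes the induction. ∎

### B. Nested chains from one random vector

For $n\ge2$, $u\in\mathbb R^{n-1}$ and $v>0$, define
$$\Lambda(u,v)=\{(na+ku,\;kh):a\in\mathbb Z^{n-1},\ k\in\mathbb Z\},\qquad h=v/n^{n-1}.$$
This lattice has volume $v$. Its $k$-th layer is a shifted copy of $n\mathbb Z^{n-1}$ at height $kh$. We call it a *random layered lattice* if $v$ is deterministic and $u$ is uniform modulo $n\mathbb Z^{n-1}$.

If $u$ is uniform modulo $n\mathbb Z^{n-1}$, then so is $mu$ for every integer $m\ne0$. Hence, for any positive integers $M$ and $L$,
$$\Lambda=\Lambda(MLu,\,v)\ \subseteq\ \Lambda_s=\Lambda\Big(Lu,\,\frac vM\Big)\ \subseteq\ \Lambda_c=\Lambda\Big(u,\,\frac v{ML}\Big)\tag{1}$$
is a chain with indices $M$ and $L$, and each of its members is a random layered lattice.

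**Lemma 2** (*Counting bound*). Let $\Lambda$ be a random layered lattice of volume $v$. Let $0<r\le n/4$ and $K=|B(r)|/v$. For $x\in B(r)$, let $\nu(x)$ be the number of nonzero lattice points within distance $r$ of $x$. Then:

- (a) $E\,\nu(x)\le K+2^{1-n}$ for each $x\in B(r)$;
- (b) $\Pr\{x\notin\mathcal V(\Lambda)\}\le K+2^{1-n}$ for each $x\in B(r)$;
- (c) $\Pr\{\|X\|>r\}\le 2/K$ if, given $\Lambda$, the vector $X$ is uniform on $\mathcal V(\Lambda)$.

*Proof.* (a) The nonzero points of layer $0$ have norm at least $n>2r$, so they contribute nothing. Let $A(t)$ be the $(n-1)$-dimensional volume of the slice of $x+B(r)$ at height $t$. Layer $k\neq0$ is uniformly shifted, so it contributes $A(kh)/n^{n-1}$ in expectation.

Each set $\{t:A(t)>y\}$ is an interval, and an interval of length $\ell$ contains at most $\ell/h+1$ multiples of $h$. Integrating over $0\le y<\max A$ gives
$$\sum_kA(kh)\le\frac{|B(r)|}h+\max A\le\frac{|B(r)|}h+\Big(\frac n2\Big)^{n-1}.$$
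Now divide by $n^{n-1}$.

(b) If $x\notin\mathcal V(\Lambda)$, some nonzero lattice point is within distance $\|x\|\le r$ of $x$. Thus $\nu(x)\ge1$, and (a) applies.

(c) For $x\in B(r)$, the coset $x+\Lambda$ has $1+\nu(x)$ points in $B(r)$. Exactly one of them, the shortest, lies in $\mathcal V(\Lambda)$. Therefore
$$|\mathcal V(\Lambda)\cap B(r)|=\int_{B(r)}\frac{dx}{1+\nu(x)}.$$
Take expectations and divide by $v$. Jensen's inequality and (a) give $\Pr\{\|X\|\le r\}\ge K/(K+2)\ge1-2/K$. ∎

A *shaping lattice of power $P$* is a random layered lattice of volume
$$v=\frac{|B(r)|}{n},\qquad\text{where } r^2=(n-\sqrt n)P.\tag{2}$$
It satisfies $\rho(\Lambda)\to P$. Let $q(\Lambda)$ be the fraction of its cell that lies outside $B(r)$. For large $n$, Lemma 2(c) gives
$$E\,q(\Lambda)\le 2/n.\tag{3}$$

**Lemma 3** (*Power*). Fix $c>0$. For large $n$, every realization of a shaping lattice of power $P$ with $q(\Lambda)\le c/n$ has $\sigma^2(\Lambda)\le P$.

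*Proof.* We have $q=q(\Lambda)<1/2$, so the image $A$ of $B(r)$ fills more than half of $\mathbb R^n/\Lambda$. For every $x$, the sets $A$ and $x-A$ therefore meet. Hence $\mathcal V(\Lambda)\subseteq B(2r)$, and
$$n\sigma^2(\Lambda)\le(1-q)r^2+4qr^2\le(1+3c/n)(n-\sqrt n)P\le nP.\qquad∎$$

### C. Noise that depends on the lattices

Consider finitely many random layered lattices with an arbitrary joint distribution. Given these lattices, let $X_1,\dots,X_k$ be independent, with $X_j$ uniform on the cell of one of them, a shaping lattice of power $P_j$. Let $Z$ be mixed noise of variance $N$, independent of the lattices and of the $X_j$. For constants $c_j$, we call
$$W=Z+\sum_{j=1}^kc_jX_j$$
*admissible noise of power* $N_W=N+\sum_jc_j^2P_j$.

**Lemma 4** (*Replacing cells by balls*). Let $\Gamma$ be any one of the lattices. If $\liminf\rho(\Gamma)>N_W$, then
$$\Pr\{W\notin\mathcal V(\Gamma)\}\le 2k/n+e^{-\Omega(n)}.$$

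*Proof.* Let $r_j$ be the radius in (2) for power $P_j$. Let $S_j$ be uniform on $B(r_j)$ and independent of everything else, and put $\widetilde W=Z+\sum_jc_jS_j$.

Whatever the lattices are, (2) shows that on $B(r_j)$ the conditional density of $X_j$ is at most $n$ times the density of $S_j$. Together with (3), this gives
$$\Pr\{W\notin\mathcal V(\Gamma)\}\le\frac{2k}n+n^k\Pr\{\widetilde W\notin\mathcal V(\Gamma)\}.$$
Choose $N'$ with $N_W<N'<\liminf\rho(\Gamma)$. Since $\widetilde W$ is independent of $\Gamma$, we may apply Lemma 2(b) with radius $\sqrt{nN'}$ to obtain
$$\Pr\{\widetilde W\notin\mathcal V(\Gamma)\}\le\Pr\{\|\widetilde W\|^2>nN'\}+\Big(\frac{N'}{\rho(\Gamma)}\Big)^{n/2}+2^{1-n}.$$
All three terms are $e^{-\Omega(n)}$, the first by Lemma 1. ∎

### D. The list decoder

Consider the channel $Y=X+Z$ with power constraint $\frac1nE\|X\|^2\le P$, where $Z$ is mixed noise of variance $N>0$, independent of the message and the dither. Given a chain $\Lambda\subseteq\Lambda_s\subseteq\Lambda_c$, we use the encoder and decoder of [1].

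**Encoding:** The codebook is $\Lambda_c\cap\mathcal V(\Lambda)$. The codeword $t$ is sent as $X=(t-U)\bmod\Lambda$, where $U$ is a dither.

**Decoding:** With $\alpha=P/(P+N)$, the receiver forms $Y'=(\alpha Y+U)\bmod\Lambda$ and outputs
$$\mathcal L(Y)=\{\lambda\bmod\Lambda:\ \lambda\in\Lambda_c\cap(Y'+\mathcal V(\Lambda_s))\}.$$

**Theorem 5** (*List decoding in mixed noise*). Fix $R_0<C(P/N)$. Let $M=M_n\le2^{nR_0}$ and $L=L_n$ be positive integers. For all large $n$ there is a chain with $[\Lambda_s:\Lambda]=M$, $[\Lambda_c:\Lambda_s]=L$ and $\sigma^2(\Lambda)\le P$ for which the following hold.

- The list always has exactly $L$ codewords, one from each coset of $\Lambda_s$ in $\Lambda_c$.
- Whichever codeword is sent, it is missing from the list with probability at most $5/n$.

*Proof.*

**Codebook construction:** Draw the chain (1), with $\Lambda$ a shaping lattice of power $P$.

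**Size of the list:** The set $Y'+\mathcal V(\Lambda_s)$ meets every coset of $\Lambda_s$ exactly once. Reduction modulo $\Lambda\subseteq\Lambda_s$ preserves these cosets. This proves the first claim.

**Probability of error:** Put
$$W=(1-\alpha)X-\alpha Z.$$
Then $Y'+W\equiv t\pmod\Lambda$, so $t\in\mathcal L(Y)$ whenever $W\in\mathcal V(\Lambda_s)$. Given the chain, $X$ is uniform on $\mathcal V(\Lambda)$ and independent of $Z$. Thus the law of $W$ does not depend on $t$, and $W$ is admissible of power
$$(1-\alpha)^2P+\alpha^2N=P\,2^{-2C(P/N)}<P\,2^{-2R_0}\le\liminf\rho(\Lambda_s).\tag{4}$$
By Lemma 4 and (3), for large $n$,
$$E\big[\Pr\{W\notin\mathcal V(\Lambda_s)\mid u\}+q(\Lambda)\big]\le\frac4n+e^{-\Omega(n)}\le\frac5n.$$
Fix a value of $u$ for which the bracket is at most $5/n$. Its chain has the required error probability, and $\sigma^2(\Lambda)\le P$ by Lemma 3. ∎

**Corollary 6** (*List size at rate $R$*). Let $R>C=C(P/N)$ and $0<\delta<1$, and let $L=L_n$ be an integer. In each case below, for all large $n$ there is a chain with at least $2^{nR}$ and fewer than $2^{nR}+L$ codewords whose list has size exactly $L$. The power constraint holds, and the transmitted codeword is missed with probability less than $\delta$.

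- (a) $L\ge2^{n(R-C+\epsilon)}$ for a fixed $\epsilon>0$. In this case the error probability is at most $5/n$.
- (b) $L\ge2^{n(R-C)}$, and the transmitter is allowed to stay silent with probability $\delta/2$.

*Proof.* For (a), apply Theorem 5 with $M=\lceil2^{nR}/L\rceil$ and any $R_0$ with $\max\{0,C-\epsilon\}<R_0<C$.

For (b), put $P'=P/(1-\delta/2)$ and apply (a) at power $P'$, with $\epsilon=C(P'/N)-C$. Let the transmitter send $0$ with probability $\delta/2$, independently of everything else. The expected power is then at most $P$, and the error probability is at most $\delta/2+5/n<\delta$. ∎

**Remark 1.** Theorem 3 of [1] is stated for every $L>2^{n(R-C)}$. Its proof gives (a), and then sets $\epsilon=n^{-2}$, a value at which its error bound no longer tends to zero. Part (b) supplies the statement as written. It uses the familiar on–off device for expected power constraints (see [14]), which is needed nowhere else in this paper.

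**Remark 2.** Inequality (4) and Lemma 4 apply equally when $Z$ is admissible noise of power $N$ whose terms are independent of $X$ given the lattices. Averaged over the lattices, the list decoder then fails with probability $O(1/n)$ whenever
$$\limsup\tfrac1n\log_2[\Lambda_s:\Lambda]<C(P/N).\tag{5}$$
Using $\Lambda_c$ in place of $\Lambda_s$ gives a list of size one, which is unique decoding. The relay schemes below use the result in this form.

## III. Decode and Forward with One Relay

The Gaussian relay channel is
$$Y_R=X_S+Z_R,\qquad Y_D=X_S+X_R+Z_D.$$
The noises are independent, white and Gaussian, with variances $N_R,N_D>0$. The source and the relay have expected powers at most $P>0$ and $P_R>0$. The relay's input depends causally on what it has received, and dithers are shared.

**Theorem 7** (*The DF rate*). Nested lattice codes with lattice decoding achieve every rate
$$R<\max_{0\le\theta\le1}\min\left\{C\Big(\frac{\theta P}{N_R}\Big),\ C\Big(\frac{P+P_R+2\sqrt{(1-\theta)PP_R}}{N_D}\Big)\right\}.$$

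*Proof.* Let $R>0$. By continuity, we may choose $0<\theta<1$ with $R$ below both terms. Put $P_1=\theta P$, $P_2=(1-\theta)P$ and $\kappa=1+\sqrt{P_R/P_2}$. The second term equals
$$C\Big(\frac{P_1}{N_D}\Big)+C\Big(\frac{\kappa^2P_2}{P_1+N_D}\Big).$$
Write $R=R_1+R_2$, with $R_1$ and $R_2$ positive and below the first and second summand respectively.

**Codebook construction:** Let $M=\lceil2^{nR_1}\rceil$ and $L=\lceil2^{nR_2}\rceil$. As in (1), draw a chain $\Lambda_1\subseteq\Lambda_s\subseteq\Lambda_c$ with indices $M,L$ and a pair $\Lambda_2\subseteq\Lambda_{c2}$ with index $L$. Here $\Lambda_i$ is a shaping lattice of power $P_i$. Match the $L$ cosets of $\Lambda_s$ in $\Lambda_c$ with the $L$ codewords of the pair, and let $s(t)$ be the codeword matched with $t+\Lambda_s$.

**Encoding:** Fix a number $J$ of blocks. The messages are codewords $t_1,\dots,t_{J-1}$ of the first chain, and $t_0=t_J=0$. In block $b$ the source sends $X_1+X_2$, where
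$$X_1=(t_b-U_1(b))\bmod\Lambda_1,\qquad X_2=(s(t_{b-1})-U_2(b))\bmod\Lambda_2.$$
The relay sends $(\kappa-1)X_2$, computed from its own estimate of $t_{b-1}$.

**Decoding:** If all earlier decisions are correct, block $b$ proceeds as follows.

1. The relay subtracts $X_2$ and decodes $t_b$ uniquely from $X_1+Z_R$. Condition (5) holds because $R<C(P_1/N_R)$.
2. The destination decodes $s(t_{b-1})$ uniquely from $Y_D/\kappa=X_2+(X_1+Z_D)/\kappa$. The noise is admissible of power $(P_1+N_D)/\kappa^2$, so (5) holds by the choice of $R_2$.
3. The destination subtracts $\kappa X_2$ and forms the list for $t_b$ from $X_1+Z_D$. Condition (5) holds by the choice of $R_1$.
4. For $b\geq 2$, the list saved from block $b-1$ has one member in each coset of $\Lambda_s$. The destination outputs the member in the coset named by $s(t_{b-1})$.

**Probability of error:** Define the effective noises of steps 1–3 from the correct signals. If each lies in its Voronoi cell in every block, then by induction every decision is correct. By Remark 2 and a union bound, this fails with average probability $O(1/n)$.

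By (3), we can fix lattices for which the error probability plus $q(\Lambda_1)+q(\Lambda_2)$ is $O(1/n)$. Lemma 3 then gives $\sigma^2(\Lambda_i)\le P_i$. Since $X_1$ and $X_2$ are independent with mean zero, the source has power at most $P$. The relay has power at most $(\kappa-1)^2P_2=P_R$ even after an error, because $U_2(b)$ is independent of its estimate. The overall rate is at least $(J-1)R/J$, and $J$ is arbitrary. ∎

## IV. Compress and Forward with One Relay

**Theorem 8** (*The CF rate*). On the channel of Section III, nested lattice codes with lattice quantization and lattice decoding achieve every rate
$$R<C\left(\frac P{N_D}+\frac{PP_R}{PN_R+PN_D+P_RN_R+N_RN_D}\right).$$

*Proof.* Let $R>0$, and put
$$N_0=N_R+\frac{PN_D}{P+N_D},\qquad D_0=\frac{N_0(P+N_D)}{P_R}.$$
The stated bound equals $C(P/N_D+P/(N_R+D_0))$. We may therefore choose $D>D_0$, and then $R'$, so that
$$R<C\Big(\frac P{N_D}+\frac P{N_R+D}\Big),\qquad C\Big(\frac{N_0}D\Big)<R'<C\Big(\frac{P_R}{P+N_D}\Big).\tag{6}$$

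**Codebook construction:** Draw three nested pairs as in (1).

- The source has a pair of index $\lceil2^{nR}\rceil$ whose coarse lattice is a shaping lattice of power $P$.
- The relay has a pair of index $\lceil2^{nR'}\rceil$ whose coarse lattice is a shaping lattice of power $P_R$.
- The quantizer is a pair $\Lambda\subseteq\Lambda_q$ of index $\lceil2^{nR'}\rceil$ whose *fine* lattice $\Lambda_q$ is a shaping lattice of power $D$. By (6), $\rho(\Lambda)\to D\,2^{2R'}>D+N_0$.

Match the cosets of $\Lambda$ in $\Lambda_q$ with the relay's codewords.

**Encoding:** We again use $J$ blocks. In each block the source sends a dithered codeword $X_S$, which carries a new message except in the last block. With a fresh dither $U_q$, the relay computes
$$E_q=(Y_R+U_q)\bmod\Lambda_q,\qquad\widehat Y=Y_R-E_q.$$
Then $\widehat Y+U_q\in\Lambda_q$. In the next block the relay sends the dithered codeword matched with the coset of this point. In the first block it sends a fixed dithered codeword. Given the lattices, $E_q$ is uniform on $\mathcal V(\Lambda_q)$ and independent of $(X_S,Z_R,Z_D)$.

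**Decoding:**

1. In each block the destination decodes the relay's codeword in the admissible noise $X_S+Z_D$. Condition (5) holds by (6). It then subtracts $X_R$ and keeps $Y_0=X_S+Z_D$.
2. One block later it also knows the corresponding $\widehat Y$ modulo $\Lambda$. With $\beta=P/(P+N_D)$, the vector
$$\widehat Y-\beta Y_0=(1-\beta)X_S-\beta Z_D+Z_R-E_q$$
is admissible of power $N_0+D$. By Lemma 4 it lies in $\mathcal V(\Lambda)$, except with probability $O(1/n)$. In that case it equals its own reduction modulo $\Lambda$, so the destination recovers $\widehat Y$.
3. With $\gamma=(N_R+D)/(N_D+N_R+D)$, the destination forms
$$\gamma Y_0+(1-\gamma)\widehat Y=X_S+\gamma Z_D+(1-\gamma)(Z_R-E_q).$$
The noise is admissible of power $(1/N_D+1/(N_R+D))^{-1}$. By (6), condition (5) holds, and the destination decodes the source's codeword uniquely.

**Probability of error:** As in Theorem 7, define the three noise vectors of each block from the correct signals. The average probability that any of them leaves its cell is $O(1/n)$. By (3) and Lemma 3, some choice of lattices has error probability $O(1/n)$ and meets both power constraints. Finally, let $J$ grow. ∎

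## V. Conclusion

List decoding in mixed noise, and both classical rates of the single-relay Gaussian channel, follow from one count of lattice points in a ball and an elementary bound on the norm of the noise. We have not shown that the chosen lattices are Rogers good or Poltyrev good, and our error bounds are of order $1/n$ rather than exponentially small. The three theorems of [1] treated here assert neither property. Lemma 4 allows any dependence among the lattices, so it may also be useful in networks where several nodes share one chain.
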